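\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\varopt}{\mathrm{expvar}^{opt}_{proj}}
\newcommand{\varmu}{\mathrm{expvar}^{opt}_{proj,\mu}}
\newcommand{\varqr}{\mathrm{expvar}^{QR}_{proj}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\title{From block to nested sparse PCA:\\ a sharp factor four in explained variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first $k$ principal components of a data matrix are optimal for every $k$ at once. We determine how much of this nesting property survives when the loadings must be sparse, or must belong to any given compact set, variance being measured by the optimal projected explained variance of Chavent and Chavent. Deflation, the usual way to obtain nested components, loses a factor $1+\frac12+\dots+\frac1m$ on $m$ components in the worst case, and no choice of loadings avoids a logarithmic loss under Gram--Schmidt orthogonalization. We introduce a randomized \emph{partial} deflation whose first $k$ terms explain, in expectation and for every $k$, one quarter of the variance of the best block of $k$ components. The constant $1/4$ is the best possible. A single sequence attains it asymptotically, and a single sequence attains $1/16$ for all $k$. The construction needs polynomially many convex programs and calls to an exact or approximate one-component solver.
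\end{abstract}

\noindent\textbf{Keywords:} sparse PCA, explained variance, deflation, block optimization, nested solutions, approximation algorithms.

\section{Introduction}

Principal Component Analysis (PCA) of an $n\times p$ data matrix $A$ produces an ordered list of components which can be cut anywhere. Each component has its own share of variance, the shares add up, and the first $k$ of them give the largest total that $k$ components can reach. This is why the number of components can be chosen after the computation.

In sparse PCA the loadings are confined to a set $\cZ$ of unit vectors, and the components $Y=AZ$ become correlated. Chavent and Chavent \cite{CC} examine six definitions of the variance explained by such components, and find two of them suitable as objective functions. One is the \emph{adjusted variance} $\varqr(Y)=\sum_j r_{jj}^2$ of \cite{ZHT}, where $Y=QR$. The other, which they recommend, is the \emph{optimal projected explained variance}
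\[
\varopt(Y)=\max_{X^TX=I}\ \sum_j\langle y_j,x_j\rangle^2 .
\]
The best block of $k$ admissible components then explains
\[
\opt_k=\max_{Z\in\cZ^k}\varopt(AZ).
\]
Without constraints, the singular vectors solve all these problems together, so that the maximizer of the weighted formulation of \cite{CC} does not depend on the weights. With constraints, both $Z$ and $X$ change with $k$. One has then to choose between block methods \cite{JNRS,CC2}, which give up nesting, and deflation \cite{Mackey}, which gives up optimality.

We determine the price of having both. Call \emph{nested solution} a pair $Z\in\cZ^m$, $X^TX=I_m$, and let $G_k=\sum_{j\le k}\langle Az_j,x_j\rangle^2$ be the variance explained by its first $k$ terms.

\begin{Theorem}\label{main}
Let $\cZ$ be a nonempty compact set of unit vectors with $A\cZ\ne\{0\}$, and let $m\le n$.
\begin{enumerate}
\item There is a random nested solution such that
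\[
\E\,G_k\ge\tfrac14\,\opt_k\qquad\text{for all }k\le m .
\]
With probability at least $1/2$, it satisfies $G_k\ge\big(\frac14-10(\opt_1/\opt_k)^{1/8}\big)\opt_k$ for all $k\le m$ simultaneously.
\item There is a nested solution such that $G_k\ge\frac1{16}\opt_k$ for all $k\le m$.
\item The constant $1/4$ is optimal. Given $c>1/4$, $C\ge0$ and $s\ge1$, there are $A$ and $m$ for which, when $\cZ$ is the set of $s$-sparse unit vectors, no nested solution, random or not, satisfies $\E\,G_k\ge c\,\opt_k-C\,\opt_1$ for all $k\le m$.
\end{enumerate}
\end{Theorem}

We complete this theorem by three results:
\begin{itemize}
\item[-] The worst-case loss of deflation is the harmonic number $H_m=\sum_{i\le m}1/i$, exactly so when $m$ is a power of two.
\item[-] Deflation is always within a factor $4$ of the best \emph{adjusted} variance. The optimal values of the two objectives retained in \cite{CC} can differ by a factor of order $\log m$, and not more.
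\item[-] Any $\beta$-approximate one-component solver yields the constants $\beta/4$ and $\beta/16$, up to an arbitrarily small loss, with polynomially many calls.
\end{itemize}

The difficulties of deflation are discussed in \cite{Mackey,Camacho}, and it is compared numerically with block optimization in \cite{CC2}. For the block objective, the results of \cite{JNRS,Solari} concern the convergence of local ascent. Global results are known for other models, with disjoint supports \cite{Asteris} or orthogonal loadings \cite{CP,DZ}. They treat one number of components at a time, and either fix the rank of $A$ or give instance-dependent bounds. Nesting the \emph{loadings} alone, with $X$ recomputed for each $k$, is within reach of the doubling techniques of incremental maximization \cite{BDGH}. Here the difficulty is that all values of $k$ compete for the same directions in one orthonormal system. In the language of Banach spaces, $\sqrt{\opt_k}$ is a $2$-summing norm computed with $k$ vectors \cite{TJ}, and Theorem~\ref{main} says that a single basis computes all these norms up to a constant. We know of no earlier result of this kind in either setting.

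Section~\ref{s:def} sets up the problem and Section~\ref{s:defl} analyzes deflation. Section~\ref{s:partial} constructs partial deflation and gives points 1 and 2 of Theorem~\ref{main}. Point 3 is the subject of Section~\ref{s:comp}. Section~\ref{s:block} treats weights and computation. The longer proofs are collected in the Appendix.

\section{Defining nested solutions when loadings are constrained}\label{s:def}

Throughout, $A$, $\cZ$ and $m$ are as in Theorem~\ref{main}. This covers sparse, group-sparse, nonnegative and $\ell^1$-constrained loadings. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The components are not required to be linearly independent. The loadings can be eliminated by means of the seminorm
\[
h(x)=\max_{z\in\cZ}|\langle Az,x\rangle| ,\qquad\text{which gives}\qquad
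\opt_k=\max_{X^TX=I_k}\sum_{j\le k}h(x_j)^2 .
\]
We ask three things of a substitute for the singular value decomposition:
\begin{itemize}
\item \textbf{Condition A}: the loadings $z_1,\dots,z_m$ belong to $\cZ$.
\item \textbf{Condition B}: one orthonormal system $x_1,\dots,x_m$ serves for all $k$.
\item \textbf{Condition C}: $G_k\ge c\,\opt_k$ for all $k\le m$, with an absolute constant $c>0$.
\end{itemize}
Conditions A and B define a nested solution. They make the matrices $x_jz_j^T$ orthonormal for the Frobenius product, so that
\[
\Big\|A-\sum_{j\le k}\langle Az_j,x_j\rangle\,x_jz_j^T\Big\|_F^2=\|A\|_F^2-G_k .
\]
A nested solution is thus a sparse expansion of $A$ which can be truncated anywhere. Clearly
\[
G_k\le\varopt([Az_1\dots Az_k])\le\opt_k .
\]

\section{Deflation}\label{s:defl}

Let $P_0=I_n$. At step $j$, deflation chooses $z_j\in\cZ$ which attains
\[
\lambda_j=\max_{z\in\cZ}\|P_{j-1}Az\|^2 ,
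\]
and sets $q_j=P_{j-1}Az_j/\sqrt{\lambda_j}$ and $P_j=P_{j-1}-q_jq_j^T$. If $\lambda_j=0$, then $q_j$ is any unit vector in the range of $P_{j-1}$. This is the Schur complement deflation of \cite{Mackey}. With $x_j=q_j$ it gives a nested solution, for which $G_k=\lambda_1+\dots+\lambda_k$ is the adjusted variance.

All our examples come from one matrix. Let $m$ be a power of two, define the Sylvester--Hadamard matrices by $S_1=1$ and $S_{2k}=\left(\begin{smallmatrix}S_k&S_k\\S_k&-S_k\end{smallmatrix}\right)$, and take
\begin{equation}\label{example}
A^\star=\diag(1,\tfrac12,\dots,\tfrac1m)\,S_m ,\qquad \cZ=\{1\text{-sparse unit vectors}\}.
\end{equation}
For $k\le m$, let $k'$ be the largest power of two not exceeding $k$. The columns $x_j$ of $S_{k'}/\sqrt{k'}$, padded with zeros, are orthonormal, and $\langle A^\star e_j,x_j\rangle=H_{k'}/\sqrt{k'}$. Hence
\begin{equation}\label{optstar}
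\opt_k\ge H_{k'}^2\ge(H_k-1)^2,\qquad \opt_m\ge H_m^2,\qquad \opt_1<2 .
\end{equation}
Examples with $1$-sparse loadings extend to every sparsity $s$: repeating each column $s$ times and allowing $s$-sparse loadings multiplies $h$ by $\sqrt s$.

\begin{Proposition}[Deflation]\label{p:defl}
\mbox{}
\begin{enumerate}
\item $\opt_m\le H_m(\lambda_1+\dots+\lambda_m)$. When $m$ is a power of two, equality occurs for a run of deflation which selects orthogonal components.
\item $\varqr(AZ)\le4(\lambda_1+\dots+\lambda_m)$ for every $Z\in\cZ^m$ and every order of orthogonalization.
\item In example \eqref{example}, $\varqr(A^\star Z)\le 4\,\opt_m/H_m$ for every $Z\in\cZ^m$ and every order.
\end{enumerate}
\end{Proposition}

See Appendix~\ref{a:defl} for the proof. Apart from the constants, the two upper bounds are close to classical inequalities for approximation numbers and $2$-summing norms \cite{Konig}. The determinant argument for point 2 is a weighted form of one used for reduced bases in \cite[Lemma 2.1]{DPW}.

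In the equality case of point 1 the selected components are already orthogonal, so recomputing $X$ afterwards recovers nothing. Point 3 shows that a better selection rule does not help either. Indeed, if $x_j\in\spann\{Az_1,\dots,Az_j\}$ for all $j$, then $X$ is the Gram--Schmidt basis up to signs and $G_m$ is an adjusted variance. To meet Condition~C, the first components must leave part of their own directions to later ones.

\section{Partial deflation}\label{s:partial}

In this section $A$ is scaled so that $\opt_1=1$. Thus $h(x)\le\|x\|$. Our constructions have two steps.
\begin{enumerate}
\item \textbf{Step 1}: start from $F_0=I_n$. For $j=1,\dots,m$, choose a vector $u_j$ of norm $1$ or $0$ and a strength $\eta_j\in[0,2]$, and set
\begin{equation}\label{update}
F_j=F_{j-1}(I-\eta_ju_ju_j^T),\qquad
\tilde x_j=\sqrt{\eta_j(2-\eta_j)}\;F_{j-1}u_j .
\end{equation}
The residual data matrix is $F_j^TA$, and $g_j=h(\tilde x_j)^2$ is called the \emph{gain}.
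\item \textbf{Step 2}: choose $z_j\in\cZ$ and the sign of $\tilde x_j$ so that $\langle Az_j,\tilde x_j\rangle=h(\tilde x_j)$. Replace $\tilde X=[\tilde x_1\dots\tilde x_m]$ by the matrix $X$ which Lemma~\ref{l:orth} below provides for $Y=AZ$.
\end{enumerate}
Since $(I-\eta_ju_ju_j^T)^2=I-\eta_j(2-\eta_j)u_ju_j^T$, we have
\begin{equation}\label{balance}
F_jF_j^T+\sum_{i\le j}\tilde x_i\tilde x_i^T=I_n .
\end{equation}
In particular $\|F_j\|\le1$ and $\|\tilde X\|\le1$.

\begin{Lemma}[Orthonormalization without loss]\label{l:orth}
Let $Y,\tilde X\in\R^{n\times m}$ with $\|\tilde X\|\le1$. There is $X$ with $X^TX=I_m$ and $\langle y_j,x_j\rangle\ge\langle y_j,\tilde x_j\rangle$ for all $j$. If $Y$ has rank $m$, one can take $\spann\{X\}=\spann\{Y\}$.
\end{Lemma}

This is a coordinatewise version of a known fact: optimal quantum measurements of linearly independent pure states are orthogonal (see \cite{EMV}). It is proved in Appendix~\ref{a:lemmas}. Steps 1 and 2 therefore produce a nested solution with
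\begin{equation}\label{Gg}
G_k\ge g_1+\dots+g_k ,\qquad k\le m .
\end{equation}
It remains to choose $u_j$ and $\eta_j$.

\subsection{Relaxed explained variance}

For an integer $t\ge0$, call a finite family $(v_i)$ in $\R^n$ \emph{$t$-admissible} if $C=\sum_iv_iv_i^T$ satisfies $C\preceq I$ and $\tr C\le t$. For $F\in\R^{n\times n}$ define
\begin{equation}\label{rho}
\rho_t(F)=\max_{(v_i)\ t\text{-admissible}}\Big(\sum_ih(Fv_i)^2\Big)^{1/2},
\qquad L_t=\rho_t(I),\qquad d_t=L_t-L_{t-1} .
\end{equation}
This is a $2$-summing norm with a trace budget. Relaxations of the same type are used in classical-quantum channel coding \cite{FSS}.

\begin{Lemma}[Relaxed explained variance]\label{l:rho}
The maximum in \eqref{rho} is attained, and:
\begin{enumerate}
\item $\rho_t$ is a seminorm, nondecreasing in $t$, and $\rho_t(F)\le\|F\|_F$.
\item $\rho_t(FB)\le\rho_t(F)$ if $\|B\|\le1$, and $\rho_t(Fuu^T)\le h(Fu)$ if $\|u\|\le1$.
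\item If $0\preceq C\preceq I$ and $\tr C\le t$, then $\rho_{t'}(FC)\le\rho_t(F)$ for \emph{every} $t'$.
\item $L_0=0$, $L_1=1$, and $L_k^2\ge\opt_k$ for $k\le n$. The sequence $L_t^2$ is concave, and $d_1\ge d_2\ge\dots\ge0$.
\end{enumerate}
\end{Lemma}

The proof is given in Appendix~\ref{a:lemmas}. Point 3 is the key property. A step designed for $t$ components harms the problem with $t'$ components, on average, by an amount which does not depend on $t'$, however large $t'$ is.

\subsection{Partial deflation with prescribed loss}\label{s:loss}

At step $j$ we look ahead to $t_j=2j-1$ components. Let $r_j=\rho_{t_j}(F_{j-1})$, let $(v_i)$ attain this maximum, and let $C_j=\sum_iv_iv_i^T$. Take
\begin{equation}\label{rule}
u_j=\frac{v_i}{\|v_i\|}\ \text{ with probability }\frac{\|v_i\|^2}{t_j},
\qquad
\eta_j=\begin{cases}\dfrac{t_jd_j}{2r_j}&\text{if }t_jd_j<4r_j,\\[1.5ex]0&\text{otherwise,}\end{cases}
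\end{equation}
and $u_j=0$ with the remaining probability. Let $\E_{j-1}$ denote expectation given the first $j-1$ steps. Then $\E_{j-1}u_ju_j^T=C_j/t_j$, and in both cases of \eqref{rule}
\begin{equation}\label{onestep}
\E_{j-1}g_j=\frac{\eta_j(2-\eta_j)r_j^2}{t_j}\ge d_jr_j-\frac{t_jd_j^2}4,
\qquad \frac{\eta_jr_j}{t_j}\le\frac{d_j}2 .
\end{equation}

\begin{Theorem}\label{t:quarter}
Rule \eqref{rule} gives $\E\,G_k\ge L_k^2/4$ for all $k\le m$. With probability at least $1/2$, it gives $G_k\ge L_k^2/4-10L_k^{7/4}$ for all $k\le m$ simultaneously.
\end{Theorem}

Since $L_k^2\ge\opt_k$ and $G_k\ge0$, this implies point 1 of Theorem~\ref{main}.

\begin{proof}
Fix $t$. Jensen's inequality, the triangle inequality, Lemma~\ref{l:rho}(3) and \eqref{onestep} give
\[
\E_{j-1}\rho_t(F_j)\ge\rho_t\Big(F_{j-1}-\frac{\eta_j}{t_j}F_{j-1}C_j\Big)
\ge\rho_t(F_{j-1})-\frac{\eta_jr_j}{t_j}\ge\rho_t(F_{j-1})-\frac{d_j}2 .
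\]
Thus $\E\rho_t(F_j)\ge L_t-L_j/2$ for all $t$ and $j$. In particular $\E\,r_j\ge L_{2j-1}-L_{j-1}/2$. By \eqref{Gg} and \eqref{onestep},
\begin{equation}\label{Tk}
\E\,G_k\ge T_k:=\sum_{j\le k}\Big[d_j\Big(L_{2j-1}-\frac{L_{j-1}}2\Big)-\frac{2j-1}4d_j^2\Big].
\end{equation}
The identity $d_j(L_j-L_{j-1}/2)=\frac14(L_j^2-L_{j-1}^2)+\frac34d_j^2$ turns this sum into
\[
T_k=\frac{L_k^2}4+\sum_{j\le k}\ \sum_{j<i\le2j-1}d_jd_i-\sum_{i\le k}\frac{i-2}2d_i^2 .
\]
A given $i\le k$ occurs in the double sum for $\lfloor(i-1)/2\rfloor\ge(i-2)/2$ values of $j$, and $d_j\ge d_i$ for each of them. The other terms of the double sum are nonnegative. Hence
\begin{equation}\label{Tbound}
T_k\ge L_k^2/4 ,
\end{equation}
which proves the first assertion. The second is proved in Appendix~\ref{a:conc}.
\end{proof}

\subsection{Partial deflation with prescribed gain}\label{s:gain}

The simultaneous bound of Theorem~\ref{t:quarter} is useful only for large $L_k$. To cover every $k$, we let $\eta_j$ depend on the vector drawn, so that the gain is no longer random.

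\begin{Lemma}[Prescribed gain]\label{l:gain}
Let $g>0$ and $\Gamma>0$, and suppose that $\rho_k(F)^2-kg\ge\Gamma$ for some $k$. There is a random pair $(u,\eta)$, with $\|u\|=1$ and $0<\eta\le1$, such that $\eta(2-\eta)h(Fu)^2=g$ always. For every $t$, the loss $D=\rho_t(F)-\rho_t\big(F(I-\eta uu^T)\big)$ satisfies
\[
0\le D\le\sqrt g,\qquad \E D\le\frac g{2\sqrt\Gamma} .
\]
\end{Lemma}

Put $\Gamma_j=\max(1,L_j^2/16)$. At the first step take $\eta_1=1$ and a unit vector $u_1$ with $h(u_1)=1$, so that $g_1=\Gamma_1$. At step $j\ge2$ we aim at the gain $g_j=\Gamma_j-\Gamma_{j-1}$. By concavity of $L_t^2$,
\begin{equation}\label{gsmall}
0\le g_j\le\tfrac1{16}(L_j^2-L_{j-1}^2)\le\min\big(\tfrac1{16},\ \Gamma_j/j\big).
\end{equation}
The rule is as follows:
\begin{itemize}
\item[-] if $g_j=0$, take $\eta_j=0$;
\item[-] if $g_j>0$ and $\rho_j(F_{j-1})^2\ge2\Gamma_j$, apply Lemma~\ref{l:gain} to $F_{j-1}$, $g_j$, $\Gamma_j$ and $k=j$, as \eqref{gsmall} permits;
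\item[-] otherwise stop and declare failure.
\end{itemize}

\begin{Theorem}\label{t:sixteen}
This rule fails with probability at most $1/4$. When it does not fail, $G_k\ge L_k^2/16$ for all $k\le m$.
\end{Theorem}

This gives point 2 of Theorem~\ref{main}. The lemma and the theorem are proved in Appendix~\ref{a:gain}.

\section{Comparison of nested and block solutions}\label{s:comp}

The matrix $A^\star$ which defeats Gram--Schmidt orthogonalization also limits every nested solution.

\begin{Theorem}[Optimality of $1/4$]\label{t:sharp}
Let $w_k=1/(H_k^2+H_k^{3/2}+2)$ for $k\le m$, and $w_{m+1}=0$. In example \eqref{example}, every nested solution satisfies
\begin{equation}\label{up}
\sum_{k\le m}(w_k-w_{k+1})\,G_k\le\tfrac12\log H_m+\tfrac72 ,
\end{equation}
whereas, with an absolute constant $C_0$,
\begin{equation}\label{low}
\sum_{k\le m}(w_k-w_{k+1})\,\opt_k\ge2\log H_m-C_0 .
\end{equation}
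\end{Theorem}

The proof is deferred to Appendix~\ref{a:sharp}. Suppose that $\E G_k\ge c\,\opt_k-C\,\opt_1$ for all $k$. The coefficients $w_k-w_{k+1}$ are positive with sum $1/4$, and $\opt_1<2$. Hence
\[
c\,(2\log H_m-C_0)-C/2\le\tfrac12\log H_m+\tfrac72 .
\]
For $c>1/4$ this is false when $m$ is large, which proves point 3 of Theorem~\ref{main}. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Nested solution & Always achieved & Cannot be exceeded\\
\hline
deflation & $1/H_m$ & $1/H_m$\\
any loadings, Gram--Schmidt basis & $1/H_m$ & $4/H_m$\\
random, in expectation & $1/4$ & $1/4$\\
one sequence, as $\opt_k/\opt_1\to\infty$ & $1/4$ & $1/4$\\
one sequence, all $k$ & $1/16$ & $1/4$\\
\hline
\end{tabular}
\caption{Worst-case guarantees for $G_k/\opt_k$. In the first two rows the last column is for $m$ a power of two. The other rows concern constants valid for all $m$.}
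\label{tab}
\end{table}

\section{Consequences for block PCA formulations}\label{s:block}

\subsection{Weighted optimal projected explained variance}

For $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}=0$, the weighted objective of \cite{CC} is
\[
\varmu(AZ)=\max_{X^TX=I_m}\sum_j\mu_j^2\langle Az_j,x_j\rangle^2 .
\]
Let $\opt_\mu$ be its maximum over $\cZ^m$, and let $U_\mu=\sum_k(\mu_k^2-\mu_{k+1}^2)\opt_k$. In ordinary PCA, $\opt_\mu=U_\mu$ and one maximizer serves for all weights. Both facts persist under arbitrary constraints, up to constants.

\begin{Proposition}
One has $\frac14U_\mu\le\opt_\mu\le U_\mu$, and $1/4$ is the best possible constant. Moreover there is one pair $(Z,X)$, independent of $\mu$, such that $\sum_j\mu_j^2\langle Az_j,x_j\rangle^2\ge\opt_\mu/16$ for all $\mu$.
\end{Proposition}

\begin{proof}
Summation by parts gives $\sum_j\mu_j^2\langle Az_j,x_j\rangle^2=\sum_k(\mu_k^2-\mu_{k+1}^2)G_k$. Now use $G_k\le\opt_k$ and Theorems~\ref{t:quarter} and~\ref{t:sixteen}. For optimality use Theorem~\ref{t:sharp} with $\mu_k^2=w_k$.
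\end{proof}

\subsection{Reduction to the one-component problem}

When $\cZ$ is finite, $\rho_t(F)^2$ is the value of the semidefinite program
\begin{equation}\label{sdp}
\max\Big\{\sum_{z\in\cZ}z^TA^TFM_zF^TAz\ :\ M_z\succeq0,\ \sum_zM_z\preceq I,\ \sum_z\tr M_z\le t\Big\}.
\end{equation}
To see this, group the $v_i$ according to the $z$ which attains $h(Fv_i)$. Conversely, the spectral decompositions of the $M_z$ give an admissible family.

A general $\cZ$ is accessed through a \emph{$\beta$-approximate solver}, $0<\beta\le1$. Given $B\in\R^{n\times n}$, it returns $z\in\cZ$ with $\|BAz\|^2\ge\beta\max_{z'\in\cZ}\|BAz'\|^2$. In other words, it finds one sparse component of the data matrix $BA$.

\begin{Proposition}\label{p:algo}
Let $0<\varepsilon<1$. One can construct a random nested solution with $\E G_k\ge(1-\varepsilon)\frac\beta4\opt_k$ for all $k\le m$. One can also construct, with probability at least $3/4$, a nested solution with $G_k\ge(1-\varepsilon)\frac\beta{16}\opt_k$ for all $k\le m$. Besides linear algebra, both constructions use only calls to the solver and explicit convex programs, whose number and sizes are polynomial in $n$, $1/\beta$ and $1/\varepsilon$.
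\end{Proposition}

See Appendix~\ref{a:algo}. The convex programs are taken to be solved exactly, and we do not track rounding errors. For $s$-sparse loadings with $s$ fixed, enumeration of the supports gives $\beta=1$ in polynomial time.

\section{Conclusion}

Sparse PCA can be made nested at a bounded cost in explained variance, whatever the constraint on the loadings. The worst-case cost is exactly a factor $4$ in expectation, and asymptotically for a single sequence. Deflation, and any method which orthogonalizes the components in order, can lose a factor of order $\log m$. The choice between adjusted and optimal projected variance, which had little effect in the experiments of \cite{CC} with four components, can therefore matter when there are many.

For one sequence and all $k$, with no lower-order term, we have only shown that the best constant lies between $1/16$ and $1/4$. Our results are worst-case statements, for a constraint set common to all components. They do not address penalized formulations or performance on typical data.

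\section{Appendix}

\subsection{Proof of Proposition \ref{p:defl}}\label{a:defl}

\paragraph{Point 1.}
Let $Y=AZ$ and $X$ attain $\opt_m$. There is a diagonal matrix $D$ with $\tr D^2=1$ and $\sqrt{\opt_m}=\tr(X^TYD)$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $YD$. Since $I-P_{j-1}$ has rank $j-1$, the Eckart--Young theorem gives
\[
\sum_{i\ge j}\sigma_i^2\le\|P_{j-1}YD\|_F^2\le\lambda_j .
\]
Summing over $j\le m$ yields $\sum_ii\sigma_i^2\le\sum_j\lambda_j$. By the Cauchy--Schwarz inequality,
\[
\opt_m\le\Big(\sum_i\sigma_i\Big)^2\le H_m\sum_ii\sigma_i^2\le H_m\sum_{j\le m}\lambda_j .
\]
For equality, put $b_j=\sum_{i=j}^mi^{-2}$ and append the columns $\sqrt{b_j}\,e_j$, $j\le m$, to $A^\star$. If $q_i=e_i$ for $i<j$, every column of $A^\star$ has residual variance $b_j$, and no appended column has more. So deflation can select $\sqrt{b_j}\,e_j$ at each step. It explains $\sum_jb_j=H_m$, while $\opt_m\ge H_m^2$ by \eqref{optstar}. Lengthening the appended columns by a common factor arbitrarily close to $1$ forces these choices.

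\paragraph{Point 2.}
Continue deflation for $n$ steps, so that $\lambda_1\ge\dots\ge\lambda_n\ge0$. Fix $\theta>0$. Put $\omega_0=0$ and $\omega_j=\min(1,\theta^2/(4\lambda_j^2))$, with $\omega_j=1$ if $\lambda_j=0$. This sequence is nondecreasing, and $\lambda_j\le\theta/(2\sqrt{\omega_j})$. The matrix
\[
W=\sum_j\omega_jq_jq_j^T=\sum_j(\omega_j-\omega_{j-1})P_{j-1}
\]
satisfies, for every $y\in A\cZ$,
\[
y^TWy\le\sum_j(\omega_j-\omega_{j-1})\lambda_j\le\frac\theta2\int_0^1\frac{d\omega}{\sqrt\omega}=\theta .
\]
Let $Y=AZ$, let $r_{jj}$ be the distance from $y_j$ to the span of the earlier columns, and let $Y_J$ consist of the columns with index in $J=\{j:r_{jj}^2>\theta\}$. Deleting columns can only increase these distances, so $\prod_{j\in J}r_{jj}^2\le\det(Y_J^TY_J)$. By eigenvalue interlacing, the compression of $W$ to a subspace of dimension at most $m$ has determinant at least $\omega_1\cdots\omega_m$. With Hadamard's inequality we obtain
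\[
\omega_1\cdots\omega_m\prod_{j\in J}r_{jj}^2\le\det(Y_J^TWY_J)\le\theta^{|J|}.
\]
Taking logarithms,
\[
\sum_{j\le m}\log_+(r_{jj}^2/\theta)\le2\sum_{j\le m}\log_+(2\lambda_j/\theta).
\]
Since $\int_0^\infty\log_+(a/\theta)\,d\theta=a$, integration in $\theta$ gives $\sum_jr_{jj}^2\le4\sum_{j\le m}\lambda_j$.

\paragraph{Point 3.}
Point 2, applied to the enlarged matrix above, gives $\varqr(A^\star Z)\le4H_m$. Now use \eqref{optstar}.\qed

\subsection{Proofs of Lemmas \ref{l:orth} and \ref{l:rho}}\label{a:lemmas}

\paragraph{Lemma \ref{l:orth}.}
Suppose first that $Y$ has rank $m$. Let $a_j=\langle y_j,\tilde x_j\rangle$ and $\delta>0$, and solve the convex program
\begin{equation}\label{barrier}
\max_{\|X\|\le1}\ \sum_j\log\big(\langle y_j,x_j\rangle-a_j+\delta\big),
\end{equation}
where the logarithm of a nonpositive number is $-\infty$. The objective is upper semicontinuous and finite at $\tilde X$. So a maximizer $X$ exists, and $\langle y_j,x_j\rangle>a_j-\delta$ for all $j$.

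By first-order optimality, $X$ maximizes $X'\mapsto\tr(X'^TYD)$ on the unit ball, for a diagonal matrix $D$ with positive entries. Write the singular value decomposition $YD=\sum_{i\le m}\sigma_if_ie_i'^T$, where all $\sigma_i>0$. Maximality forces $Xe_i'=f_i$ for all $i$. Thus the columns of $X$ are an orthonormal basis of $\spann\{Y\}$.

If $Y$ has smaller rank, apply this to a matrix of rank $m$ whose columns are within $\delta$ of those of $Y$. This gives an orthonormal $X$ with $\langle y_j,x_j\rangle\ge a_j-3\delta$. In both cases let $\delta\to0$ and use compactness.\qed

\paragraph{Lemma \ref{l:rho}.}
As $(v_i)$ runs over the families with $\sum_i\|v_i\|^2\le t$, the pair $\big(\sum_iv_iv_i^T,\sum_ih(Fv_i)^2\big)$ runs over $t$ times the convex hull of the compact set $\{(uu^T,h(Fu)^2):\|u\|\le1\}$. The constraint $C\preceq I$ is closed, so the maximum is attained.

1. A maximum of seminorms is a seminorm, and monotonicity in $t$ is clear. Also $\sum_ih(Fv_i)^2\le\tr(FCF^T)\le\|F\|_F^2$.

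2. If $(v_i)$ is $t$-admissible, so is $(Bv_i)$. Moreover $\sum_ih(Fuu^Tv_i)^2=h(Fu)^2\,u^TCu\le h(Fu)^2$.

3. If $(v_i)$ is $t'$-admissible, then $\sum_iCv_iv_i^TC\preceq C^2\preceq C$. Hence $(Cv_i)$ is $t$-admissible.

4. Any $k$ orthonormal vectors are $k$-admissible, so $L_k^2\ge\opt_k$. Since $h(v)\le\|v\|$, we have $L_t^2\le t$, whence $L_0=0$ and $L_1=1$. The union of a $(t-1)$-admissible and a $(t+1)$-admissible family, divided by $\sqrt2$, is $t$-admissible. So $L_t^2$ is concave, and so is its square root.\qed

\subsection{End of the proof of Theorem \ref{t:quarter}}\label{a:conc}

For each $t$ choose, by the Hahn--Banach theorem, a linear form $\ell_t(F)=\tr(\Lambda_t^TF)$ with $|\ell_t|\le\rho_t$ and $\ell_t(I)=L_t$. Lemma~\ref{l:rho}(1) gives $\|\Lambda_t\|_F\le1$. By \eqref{update},
\[
F_{j-1}=I-\sum_{i<j}\frac{\eta_i}{t_i}F_{i-1}C_i-N_j,
\qquad N_j=\sum_{i<j}\eta_iF_{i-1}\Big(u_iu_i^T-\frac{C_i}{t_i}\Big).
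\]
Put $\nu_j=\ell_{t_j}(N_j)$. Lemma~\ref{l:rho}(3) and \eqref{onestep} give
\[
r_j\ge\ell_{t_j}(F_{j-1})\ge L_{2j-1}-L_{j-1}/2-\nu_j .
\]
Introduce the martingale $M_k=\sum_{j\le k}(g_j-\E_{j-1}g_j)$. From \eqref{Gg}, \eqref{onestep}, the definition of $T_k$ in \eqref{Tk}, and \eqref{Tbound},
\begin{equation}\label{path}
G_k\ge\frac{L_k^2}4+M_k-\sum_{j\le k}d_j\nu_j .
\end{equation}

\paragraph{The last term of \eqref{path}.}
For any $t$, the number $\xi=\ell_t(F_{i-1}u_iu_i^T)=\langle\Lambda_tu_i,F_{i-1}u_i\rangle$ is bounded in modulus both by $h(F_{i-1}u_i)$ and by $\|\Lambda_tu_i\|$. Hence
\[
\E_{i-1}(\eta_i\xi)^2\le\frac{\eta_i^2\min(r_i^2,1)}{t_i}\le\eta_i\,\frac{\eta_ir_i}{t_i}\le d_i .
\]
As $\nu_j$ is a sum of martingale differences, $\E\nu_j=0$ and $\E\nu_j^2\le L_{j-1}$. Its positive part therefore satisfies $\E\nu_j^+\le\frac12\sqrt{L_j}$. Since $\nu_1=0$, the variable $\Omega=\sum_{j\le m}d_j\nu_j^+/L_j^{7/4}$ has
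\[
\E\,\Omega\le\frac12\sum_{j\ge2}d_jL_j^{-5/4}\le\frac12\int_1^\infty x^{-5/4}dx=2 .
\]
With probability at least $2/3$ we have $\Omega\le6$, and then $\sum_{j\le k}d_j\nu_j\le6L_k^{7/4}$ for all $k$.

\paragraph{The martingale $M_k$.}
We use the H\'ajek--R\'enyi--Chow inequality \cite{Chow}: for a martingale with $M_0=0$, a positive nondecreasing sequence $(b_k)$ and $x>0$,
\[
\mathbb P\Big(\max_k|M_k|/b_k\ge x\Big)\le x^{-2}\sum_j\E(M_j-M_{j-1})^2/b_j^2 .
\]
By \eqref{balance}, $0\le g_j\le1$, so $\E(M_j-M_{j-1})^2\le\E g_j$. Also $(\tilde x_1,\dots,\tilde x_k)$ is $k$-admissible, so $\sum_{j\le k}g_j\le L_k^2$. Summation by parts gives
\[
\sum_j\frac{g_j}{L_j^{7/2}}\le\sum_j\frac{L_j^2-L_{j-1}^2}{L_j^{7/2}}\le1+\int_1^\infty x^{-7/4}dx=\frac73 .
\]
Thus $|M_k|\le4L_k^{7/4}$ for all $k$, except with probability at most $7/48$. Since $\frac13+\frac7{48}<\frac12$, the assertion follows from \eqref{path}.\qed

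\subsection{Proofs of Lemma \ref{l:gain} and Theorem \ref{t:sixteen}}\label{a:gain}

\paragraph{Lemma \ref{l:gain}.}
Consider
\begin{equation}\label{priced}
\Pi=\max\Big\{\sum_i\big(h(Fv_i)^2-g\|v_i\|^2\big)\ :\ \sum_iv_iv_i^T\preceq I\Big\}.
\end{equation}
The maximum is attained as in Lemma~\ref{l:rho}, and $\Pi\ge\rho_k(F)^2-kg\ge\Gamma$. Write a maximizer as $v_i=\sqrt{\alpha_i}\,f_i$ with $\alpha_i>0$ and $\|f_i\|=1$. Put $h_i=h(Ff_i)$, $C=\sum_iv_iv_i^T$ and $\tau=\tr C$.

By maximality $h_i^2\ge g$, so there is $\theta_i\in(0,1]$ with $\theta_i(2-\theta_i)h_i^2=g$. Note that $\theta_i^2h_i^2\le\theta_ih_i^2\le g$. Take $(u,\eta)=(f_i,\theta_i)$ with probability $\gamma\alpha_i/\theta_i$, where $\gamma$ is the normalizing constant. Then $\E\,\eta uu^T=\gamma C$, and
\[
\frac g\gamma=\sum_i\alpha_i(2-\theta_i)h_i^2\ge\sum_i\alpha_i(2h_i^2-g)=2\Pi+g\tau .
\]
Lemma~\ref{l:rho}(2) and the triangle inequality give $0\le D\le\eta h(Fu)\le\sqrt g$.

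If $(v_i')$ is $t$-admissible, the family $(Cv_i')$ is feasible in \eqref{priced} and $\sum_i\|Cv_i'\|^2\le\tau$. Hence $\rho_t(FC)^2\le\Pi+g\tau$. Jensen's inequality, the triangle inequality and the arithmetic-geometric mean inequality now give
\[
\E D\le\gamma\,\rho_t(FC)\le\frac{g\sqrt{\Pi+g\tau}}{\Pi+(\Pi+g\tau)}\le\frac g{2\sqrt\Pi}\le\frac g{2\sqrt\Gamma},
\]
as required.\qed

\paragraph{Theorem \ref{t:sixteen}.}
Without failure, \eqref{Gg} gives $G_k\ge\Gamma_k\ge L_k^2/16$. After a failure, keep $F_j$ constant. For fixed $t$ let $D_j=\rho_t(F_{j-1})-\rho_t(F_j)$. Then $D_1\le h(u_1)=1$. For $j\ge2$, Lemma~\ref{l:gain} and \eqref{gsmall} give
\[
0\le D_j\le\tfrac14,\qquad
\E_{j-1}D_j\le\frac{\Gamma_j-\Gamma_{j-1}}{2\sqrt{\Gamma_j}}\le\sqrt{\Gamma_j}-\sqrt{\Gamma_{j-1}} .
\]
Since $16^x\le1+4x$ on $[0,\frac14]$, the process
\[
W_j^{(t)}=16^{D_2+\dots+D_j}\exp\big(4-4\sqrt{\Gamma_j}\big)
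\]
is a positive supermartingale with $W_1^{(t)}=1$.

Suppose that failure occurs at step $j$. Then $L_j>4$. Let $a=\lfloor L_j\rfloor\ge4$, and let $t=t(a)\le j$ be the first index with $L_t\ge a$. We have $4\sqrt{\Gamma_{j-1}}\le a+1$ and
\[
\rho_t(F_{j-1})\le\rho_j(F_{j-1})<\sqrt{2\Gamma_j}\le\tfrac38(a+1).
\]
Therefore $D_2+\dots+D_{j-1}\ge a-1-\frac38(a+1)$, and
\[
W_{j-1}^{(t(a))}\ge2^{(5a-11)/2}e^{3-a}
=\frac{2^{9/2}}e\Big(\frac{2^{5/2}}e\Big)^{a-4}\ge2^{a-1}.
\]
For each $a$ the index $t(a)$ is not random. By the maximal inequality for positive supermartingales, $W^{(t(a))}$ reaches $2^{a-1}$ with probability at most $2^{1-a}$. The probability of failure is thus at most $\sum_{a\ge4}2^{1-a}=1/4$.\qed

\subsection{Proof of Theorem \ref{t:sharp}}\label{a:sharp}

In example \eqref{example}, $h(x)\le\sum_i|x(i)|/i$, where $x(i)$ is the $i$-th coordinate of $x$. Put $\kappa_i=1/(2iH_i)$ and $\tau_j=1/(jH_j^{3/2})$. Then
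\[
\sum_{i\le j}\frac1{i^2\kappa_i}=2\sum_{i\le j}\frac{H_i}i=H_j^2+\sum_{i\le j}\frac1{i^2}\le H_j^2+2,
\qquad
\sum_{i>j}\frac1{i^2\tau_j}\le H_j^{3/2}.
\]
The Cauchy--Schwarz inequality gives
\[
w_j\,h(x)^2\le\sum_{i\le j}\kappa_i\,x(i)^2+\tau_j\sum_{i>j}x(i)^2 .
\]
Apply this to $x=x_j$ and sum over $j$. The rows and columns of $X$ have norm at most one, and $1/i=H_i-H_{i-1}$. So the left side of \eqref{up} is at most
\[
\sum_jw_jh(x_j)^2\le\sum_i\kappa_i+\sum_j\tau_j
\le\frac12\Big(1+\int_1^{H_m}\frac{dx}x\Big)+1+\int_1^\infty\frac{dx}{x^{3/2}} ,
\]
which is \eqref{up}. By \eqref{optstar} and summation by parts, the left side of \eqref{low} is at least
\[
\sum_{k=2}^mw_k\,\frac{H_k+H_{k-1}-2}k=\sum_{k=2}^m\Big(\frac2{kH_k}+O(\tau_k)\Big).
\]
Since $\sum_k\tau_k\le3$ and $1/(kH_k)\ge\log(H_{k+1}/H_k)$, this proves \eqref{low}.\qed

Only $\|X\|\le1$ was used. The theorem therefore also holds for centered data, obtained by embedding $\R^m$ isometrically in the hyperplane of centered vectors of $\R^{m+1}$.

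\subsection{Proof of Proposition \ref{p:algo}}\label{a:algo}

Let $\delta=\varepsilon/3$. For each $t\le m$ we construct a subset of $\cZ$ of polynomial size whose relaxed value $L_t'$, defined as in \eqref{rho}, satisfies
\begin{equation}\label{goal}
L_t'^{\,2}\ge(1-\delta)^2\beta\,\opt_t .
\end{equation}
For $K\succ0$ let $\|K\|_{(t)}$ be the sum of its $t$ largest eigenvalues. The set
\[
\mathcal M=\{M:\ 0\prec M\preceq(t/\delta)I,\ \|M^{-1}\|_{(t)}\le1\}
\]
is convex and compact, with Frobenius diameter at most $\sqrt n\,t/\delta$. From $\langle y,x\rangle^2\le(y^TMy)(x^TM^{-1}x)$ and Ky Fan's inequality,
\begin{equation}\label{dual}
\opt_t\le\max_{y\in A\cZ}y^TMy\qquad\text{for all }M\in\mathcal M .
\end{equation}

We use online projected gradient descent \cite{Zinkevich}. For $N$ linear losses with gradients of norm at most $\gamma$, on a convex compact set of diameter $\Delta$, its average loss exceeds that of the best fixed point by $O(\gamma\Delta/\sqrt N)$. At the iterate $M_i\in\mathcal M$, call the solver with $B=M_i^{1/2}$, let $y_i=Az_i$ be the component returned, and take the loss $M\mapsto y_i^TMy_i$. The gradients have norm at most $\opt_1$, and one preliminary call provides a bound $\gamma\in[\opt_1,\opt_1/\beta]$. By \eqref{dual}, each loss incurred is at least $\beta\,\opt_t$. After $N=O(nt^2\beta^{-4}\delta^{-4})$ iterations, the matrix $\Sigma=\frac1N\sum_iy_iy_i^T$ therefore satisfies
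\begin{equation}\label{regret}
\min_{M\in\mathcal M}\tr(\Sigma M)\ge(1-\delta)\beta\,\opt_t .
\end{equation}

Let $L_t'$ be the relaxed value for $\{z_1,\dots,z_N\}$. Work in an orthonormal basis in which $\Sigma=\diag(\sigma_l^2)$ with $\sigma_l\ge0$. Let $C=\diag(c_l)$ with $0\le c_l\le1$ and $\sum_lc_l\le t$. The vectors $v_i=N^{-1/2}C^{1/2}\Sigma^{-1/2}y_i$, where the inverse is taken on the range of $\Sigma$, are $t$-admissible. So
\[
L_t'\ge N^{-1/2}\sum_i\langle y_i,v_i\rangle=\sum_l\sqrt{c_l}\,\sigma_l .
\]
Maximize over $c$ and apply the minimax theorem, with $K=\diag(k_l)\succ0$:
\[
2L_t'\ge\max_c\,\inf_K\sum_l\Big(\frac{\sigma_l^2}{k_l}+c_lk_l\Big)
=\inf_K\big(\tr(\Sigma K^{-1})+\|K\|_{(t)}\big).
\]
Optimizing the scale of $K$ gives $L_t'^{\,2}\ge\inf\{\tr(\Sigma K^{-1}):\|K\|_{(t)}=1\}$. For such a $K$, the matrix $M=((1-\delta)K+\delta I/t)^{-1}$ lies in $\mathcal M$, and $(1-\delta)M\preceq K^{-1}$. Thus \eqref{regret} implies \eqref{goal}.

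Finally, run the constructions of Section~\ref{s:partial} on the union of these $m$ subsets, after rescaling. Theorems~\ref{t:quarter} and~\ref{t:sixteen} bound $G_k$ in terms of the relaxed values of this union, which satisfy \eqref{goal}. Step 1 requires $O(m)$ programs of the form \eqref{sdp}, or of the analogous form for \eqref{priced}. Step 2 requires one program \eqref{barrier}, with a tolerance small enough that each $G_k$ loses at most $\delta\beta\,\opt_1/16$. As $(1-\delta)^2-\delta\ge1-\varepsilon$, the proposition follows.\qed

\end{document}
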